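# Sharp Scaling Laws for the Trained Fourier Head: Zeros of the Target Reverse the Smoothness Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fourier head is an output layer that learns a density with $N$ frequencies and samples it at $m$ bins. Gillman et al. (2025) proposed a scaling law for this layer: if the Fourier coefficients of the target decay like $k^{-t}$, the roughness of the output rises to its limit at the rate $N^{1-2t}$. Their theorem concerns the truncated Fourier series of the target. We determine the law for the density that minimizes the cross-entropy, with exact leading terms. For positive targets the roughness does rise, but at the rate $N^{3/2-t}$ when $3/2<t<5/2$ and $N^{4-2t}$ when $t>5/2$. These rates also hold for the truncation, which corrects the published exponent. For targets with algebraic zeros the law changes sign: the optimal head rings at its top frequency, and adding frequencies improves both its fit and its smoothness. In both cases we also find the exact asymptotics of the optimal loss.

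## 1 Introduction

Sequence models are often asked to predict tokens that stand for numbers, and neighboring numbers should receive similar probabilities. The Fourier head (Gillman et al., 2025) builds this prior into the last layer. Its main hyperparameter is the number of frequencies $N$, and its authors guide the choice of $N$ by a two-part scaling law (their Theorem 3.3). The first part says that modeling power grows with $N$, and gives no rate. The second concerns a score $s$, which is larger for rougher distributions. If the coefficients of the target $f$ decay like $k^{-t}$ with $t\ge2$, it asserts that the discretized Fourier truncation $f_N$ has score

$$C_1-C_2N^{1-2t}+O(N^{-2t}),\qquad C_1,C_2>0.\tag{1.1}$$

Training, however, minimizes cross-entropy, and the minimizer is generally not $f_N$. Indeed $f_N$ need not be a density: the first truncation of $\frac23(1+\cos\theta)^2$ is $1+\frac43\cos\theta$. What law does the trained head obey?

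**We show that the exponent in (1.1) must be changed, and that for the trained head the sign depends on whether the target vanishes.** We make three contributions.

**Contribution #1:** We quantify modeling power. The least Kullback–Leibler (KL) divergence has order $N^{1-2t}$ for positive targets and $N^{-t}$ for targets with algebraic zeros. We find the leading term in both cases.

**Contribution #2:** We prove the sharp smoothness law for positive targets, for the trained head as well as the truncation. It holds in the wider range $t>3/2$, tracks the dependence on $m$, and has a transition at $t=5/2$.

**Contribution #3:** We prove that algebraic zeros reverse the law, and find its rate and constant. This case includes conditional distributions from the Beta dataset of Gillman et al.

## 2 Fourier Head

### 2.1 Fourier Head: Definition

We identify the latent interval $[-1,1]$ with the circle $\theta\in[-\pi,\pi]$ and write $z=e^{i\theta}$. An integral without limits is taken against $d\theta/2\pi$. Thus $\hat g(k)=\int g\bar z^k$, $\|g\|^2=\int|g|^2$, and densities have $\int f=1$. We write $f_N=\sum_{|k|\le N}\hat f(k)z^k$.

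Let $\mathcal P_N$ be the cone of nonnegative trigonometric polynomials of degree at most $N$. For each input, the head computes a complex polynomial $Q$ of degree at most $N$ and forms $q=|Q|^2/\|Q\|^2$. By the Fejér–Riesz theorem, these are exactly the densities in $\mathcal P_N$. With $m>2N$ bins, the output is

$$y[q]=\big(q(x_j)/m\big)_{0\le j<m},\qquad x_j=\pi\Big(-1+\frac{2j+1}{m}\Big).$$

### 2.2 Fourier Head: The Trained Density

For $x,y\ge0$ let $\phi(x,y)=x\log(x/y)-x+y$, with $\phi(0,y)=y$. This function is convex, lower semicontinuous and homogeneous of degree one. The inequality $\log u\le u-1$ gives

$$(\sqrt x-\sqrt y)^2\le\phi(x,y)\le (x-y)^2/y.\tag{2.1}$$

For continuous $g\ge0$, not identically zero, put

$$K_N(g)=\min_{q\in\mathcal P_N}\int\phi(g,q).$$

Optimizing over multiples of $q$ restricts the problem to the compact set $\int q=\int g$. So a minimizer exists by Fatou's lemma. It is unique by strict convexity on $\{g>0\}$.

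Fix an input, and let $f$ be its target density. The minimizer $p_N$ for $g=f$ is the **trained density**. It is the population optimum of the continuous cross-entropy (maximum likelihood) objective. We write

$$K_N=K_N(f)=\mathrm{KL}(f\,\|\,p_N),\qquad y^{(N)}=y[p_N].$$

Appendix B transfers our smoothness laws to the binned objective when the bins are sufficiently fine.

## 3 Theoretical Analysis of the Trained Head

### 3.1 "Smoothness": An Exact Spectral Formula

**Definition 3.1** (Smoothness metric; Gillman et al., 2025). Let $g_\sigma$ be the probability vector proportional to $e^{-j^2/2\sigma^2}$ on the integers $|j|<m$. For $y\in\mathbb R^m$, with circular convolution,

$$s(y)=\sum_{\sigma=1}^\infty\frac6{\pi^2\sigma^2}\,\|y-g_\sigma*y\|_{\ell^2}.$$

For $k\in\mathbb Z$ and $g\in L^2$, define

$$w_\sigma(k)=\sum_jg_\sigma(j)\Big(1-\cos\frac{2\pi jk}m\Big),\qquad A_\sigma(g)=\Big(\sum_kw_\sigma(k)^2|\hat g(k)|^2\Big)^{1/2},$$

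$$s_m(g)=\frac{6}{\pi^2\sqrt m}\sum_{\sigma\ge1}\frac{A_\sigma(g)}{\sigma^2}.$$

If $q$ has degree $N<m/2$, its frequencies are distinct modulo $m$. The discrete Parseval identity then gives $s(y[q])=s_m(q)$. The constant term in our laws is $C_1=s_m(f)$, the score of the target, which does not depend on $N$.

### 3.2 Scaling Laws for the Trained Head

**Definition 3.2** (Two classes of targets). A continuous density $f$ is of

- **type (P)** if $f>0$ everywhere and $|\hat f(k)|\sim B|k|^{-t}$, where $B>0$ and $t>3/2$;
- **type (Z)** if $f=h\prod_j|z-z_j|^{2a_j}$ for finitely many distinct points $z_j=e^{i\theta_j}$, where $h$ is positive, continuous, and $C^\infty$ on each closed arc between consecutive zeros. We require that $a:=a_0<a_j$ for $j\ne0$, and that $t:=2a+1$ is at least $2$ and is not an odd integer.

Odd $t$ is excluded because $|z-z_0|^{2a}$ is then a trigonometric polynomial. Since $K_N$ and $s_m$ are rotation invariant, we take $z_0=1$. For type (Z), set

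$$b=\lim_{\theta\to0}\frac{f(\theta)}{|\theta|^{t-1}},\qquad J=\int\frac f{|1-z|^2},\qquad \kappa_t=\inf_{P\in\mathcal E}\frac1{2\pi}\int_{\mathbb R}\phi\big(|x|^{t-1},P(x)\big)\,dx.$$

Here $\mathcal E$ is the set of continuous functions $P\ge0$ of polynomial growth whose Fourier transform is supported in $[-1,1]$. The integral $J$ is finite when $t>2$.

**Theorem 3.3** (Scaling laws for the trained Fourier head). *Let $N\to\infty$ with $m>2N$ and $N/m\to\lambda\in[0,1/2]$. Let $r_N$ be the rate in Table 1. There is a constant $C_2=C_2(f,\lambda)\in(0,\infty)$, listed there for $\lambda=0$, such that the following hold.*

1. ***(Modeling power.)*** *For type (P),*
$$K_N\sim\frac12\int\frac{(f-f_N)^2}{f}\asymp N^{1-2t}.$$
*For type (Z), we have $0<\kappa_t<\infty$ and $K_N\sim b\kappa_tN^{-t}$.*

2. ***(For positive targets, frequencies cost smoothness.)*** *For type (P),*
$$s(y^{(N)})=C_1-(C_2+o(1))\,m^{-3/2}r_N.$$
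*The same formula holds for $s(y[f_N])$, even without the assumption $f>0$.*

3. ***(For targets with zeros, frequencies improve smoothness.)*** *For type (Z),*
$$s(y^{(N)})=C_1+(C_2+o(1))\,m^{-3/2}r_N.$$

| Type | Range | $r_N$ | $C_2$ for $\lambda=0$ |
|---|---|---|---|
| (P) | $3/2<t<5/2$ | $N^{3/2-t}$ | $\frac{12\sqrt2B}{\pi}\int_0^\infty v^{t-5/2}\big(\sqrt{\Psi(\infty)}-\sqrt{\Psi(v)}\big)dv$ |
| (P) | $t=5/2$ | $1/(N\sqrt{\log N})$ | $\sqrt2\,c_*B$ |
| (P) | $t>5/2$ | $N^{4-2t}$ | $c_*B^2/\big((t-2)\Vert f''\Vert\big)$ |
| (Z) | $t=2$ | $\sqrt{(\log N)/N}$ | $12b\sqrt{2\kappa_2}/\pi$ |
| (Z) | $2<t<3$ | $N^{(1-t)/2}$ | $12\sqrt{tb\kappa_tJ/\pi}$ |
| (Z) | $t>3$ | $N^{2-t}$ | $2c_*tb\kappa_tJ/\Vert f''\Vert$ |

*Table 1: Rates and constants. Here $c_*=4(2-\sqrt2)/\sqrt\pi$ and $\Psi(v)=\int_0^v(1-e^{-x^2/2})^2x^{-2t}dx$.*

Every sequence of ratios $N/m$ has a convergent subsequence. Hence $|s(y^{(N)})-C_1|\asymp m^{-3/2}r_N$ for all large $N$, uniformly over $m>2N$.

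To compare with (1.1), note that a fixed $m$ allows only finitely many $N$, so an asymptotic law requires $m$ to grow. Let $N/m\to0$. Claim 2 gives

$$\frac{s(y[f_{4N}])-s(y[f_{2N}])}{s(y[f_{2N}])-s(y[f_{N}])}\longrightarrow2^{-\max(t-3/2,\;2t-4)}.$$

If (1.1) held with a remainder negligible against its second term, this limit would be $2^{1-2t}$, however $C_1$ and $C_2$ depend on $m$. Read in this way, (1.1) fails for every $t\ge2$. The discrepancy comes from the main-term lemma of Gillman et al., whose proof discards the Fourier coefficients of the Gaussian kernel. These are close to $1$ when $\sigma k\ll m$.

The mechanism behind Claim 3 is as follows. Nearly all of the loss is incurred close to the zero $z_0$. To reduce it, the head gives its top frequency an amplitude of order $N^{-(t+1)/2}$, whereas the target's amplitude there is $O(N^{-t})$. The resulting oscillation spreads around the circle and dominates the change in score.

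## 4 Toy Examples

### 4.1 A Positive Density

**Target:** $f=1+\frac12\sum_{k\ge1}k^{-t}\cos k\theta$ with $t\ge2$. This is of type (P), with $B=1/4$.

**Results:** For $t=2$ the loss has order $N^{-3}$, and the score approaches $C_1$ from below at the rate $N^{-1/2}$. Formula (1.1) predicts $N^{-3}$ for the score.

### 4.2 The Beta Dataset

**Target:** The Beta dataset of Gillman et al. multiplies a $\mathrm{Beta}(\alpha,\beta)$ variable by a random sign, so $f\propto|\theta|^{\alpha-1}(\pi-|\theta|)^{\beta-1}$. This is of type (Z) with $t=\min(\alpha,\beta)$, provided that $\alpha\neq\beta$, $t\ge2$, and $t$ is not an odd integer.

**Results:** Take $(\alpha,\beta)=(4,6)$. Integration by parts gives $|\hat f(k)|\sim B|k|^{-4}$, so the score of the truncation approaches $C_1$ from below at the rate $N^{-4}$. The score of the trained head approaches $C_1$ *from above*, at the rate $N^{-2}$. For $1\ll N\ll m$, doubling $N$ asymptotically divides the loss by $16$ and the excess roughness by $4$.

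## 5 Related Work

**Trigonometric density models:** The Fourier head builds on the model of De la Fuente et al. (2024), and the same family was introduced in circular statistics by Fernández-Durán (2004). Binette & Guillotte (2018) discuss the criticism that its fits tend to oscillate. Lemma A.9 below quantifies one cause of such oscillation. We know of no earlier scaling law for $s$ other than that of Gillman et al. (2025), whose metric and use of Parseval's identity we adopt.

**KL projections:** The program defining $p_N$ is a case of the dual problem of Georgiou & Lindquist (2003). The singular measure in its optimality conditions is familiar from that literature (Ringh et al., 2016). Lemma A.4(i) is the standard optimality condition for reverse information projections (Li, 1999). Comparing KL with a weighted $L^2$ error for positive densities is also standard; see Barron & Sheu (1991) for exponential families. What we add is the large-degree behavior of the minimizer, particularly when $f$ vanishes.

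**Limit constants in approximation theory:** The constant $\kappa_t$ is an entropy analogue of the constant of Bernstein (1938) for the approximation of $|x|^\alpha$. Colbrook & Drysdale (2026) treat a version with a convexity constraint. From this subject we borrow the passage to entire functions of exponential type and the return by periodization, a device associated with Levitan. In Lemma A.8 we test an optimality condition against a vector field, as in the identity of Pohozaev (1965).

## 6 Conclusion

We found the leading behavior of the loss and the smoothness of the optimal Fourier head. The two compete for positive targets, and improve together for targets with algebraic zeros. Our results concern the unregularized population optimum. We have not treated finite samples, targets that vanish on an interval, or the binned objective with $m$ comparable to $N$, and we know no closed form for $\kappa_t$.

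# Appendix

## A Proof of the Scaling Laws, Theorem 3.3

### A.1 Definitions

Throughout, $N$ is large, $p=p_N$, $e=p-f$, $\varepsilon=\|e\|$ and $D_N=\|f_N''\|$. Constants $c,C>0$ never depend on $N$, $m$ or $\sigma$. On the circle, primes denote derivatives in $\theta$.

**Definition A.1** (Spectral factors). For type (Z), put $\ell=\log h$ and

$$F(z)=\prod_j(1-\bar z_jz)^{a_j}\exp\Big(\tfrac12\hat\ell(0)+\sum_{k\ge1}\hat\ell(k)z^k\Big).$$

Since $\hat\ell(k)=O(k^{-2})$, the function $F$ is continuous on the closed disc. On the circle $|F|^2=f$. By Fejér–Riesz, $p=|Q|^2$, where $Q=\sum_{k=0}^Nq_kz^k$ has no zeros in the open disc and $q_0>0$. Put $u=F/Q$.

**Definition A.2** (Local smoothing). Fix a real even Schwartz function $\psi$ whose Fourier transform equals $1$ near $0$ and is supported in $(-\frac12,\frac12)$. For periodic $g$, the function

$$S_Ng(\theta)=\int_{\mathbb R}g(\theta-x/N)\psi(x)\,dx$$

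is a trigonometric polynomial of degree less than $N/2$. For type (Z), let $d_j$ be the arc distance to $\theta_j$. Fix a smooth partition of unity $(\chi_j)$ with $\chi_j=1$ near $\theta_j$. With $\rho=1-1/N$, put

$$\Omega_j=N^{-2}\Big|\sum_{n=0}^N(\rho\bar z_jz)^n\Big|^2\in\mathcal P_N.$$

Summing the geometric series gives $\Omega_j\asymp(1+Nd_j)^{-2}$, so $\int\Omega_j\asymp1/N$.

**Definition A.3** (Continuous scale). Let $\delta=2\pi N/m$. To each $v>0$ associate $\sigma=\lceil v/\delta\rceil$ and $v_N=\delta\sigma\ge v$. Each $\sigma$ corresponds to an interval of length $\delta$, so

$$s_m(p)-s_m(f)=\frac{12N}{\pi m^{3/2}}\,\Sigma_N,\qquad\Sigma_N:=\int_0^\infty\frac{A_\sigma(p)-A_\sigma(f)}{v_N^2}\,dv.\tag{A.1}$$

If $\lambda=0$, let $v_\infty=v$ and $X_v\sim\mathcal N(0,v^2)$. If $\lambda>0$, let $v_\infty=2\pi\lambda\lceil v/(2\pi\lambda)\rceil$, and let $X_v$ have weights proportional to $e^{-x^2/2v_\infty^2}$ on $2\pi\lambda\mathbb Z$. Put $W_v(\xi)=1-\mathbb E\cos(\xi X_v)$. This is positive for almost every $\xi$. It is also positive at $\xi=1$, because $\lambda\le1/2$.

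### A.2 Overview of Proof

We first locate the error $e$ in frequency, and then insert that information into (A.1). The starting point holds for every target: the loss controls each Fourier coefficient of the error linearly.

**Lemma A.4** (Optimality). *For every continuous density $f$:*

*(i) $\int fq/p\le\int q$ for all $q\in\mathcal P_N$;*

*(ii) $\int(f-p)\omega\le K_N(f\omega)$ for all continuous $\omega\ge0$ with $f\omega\not\equiv0$;*

*(iii) $|\hat e(k)|\le2K_{N-|k|}$ for $|k|\le N$.*

For positive targets, it follows that training is asymptotically the same as truncation.

**Lemma A.5** (Positive targets). *For type (P), $p\to f$ uniformly and $\|p-f_N\|=o(N^{1/2-t})$.*

The next four lemmata concern type (Z). The first says that high frequencies come only from the zeros.

**Lemma A.6** (Localization). *For $g=\chi_j\sqrt f$ and for $g=\chi_jF$,*

$$|g-S_Ng|\le CN^{-a_j}(1+Nd_j)^{-3}.$$

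*Moreover $\hat f(k)=O(|k|^{-t})$.*

Rescaling around $z_0$ then identifies the loss.

**Lemma A.7** (The loss concentrates at one zero). *We have $0<\kappa_t<\infty$, and $N^t\int g\,\phi(f,p)\to b\kappa_t\,g(0)$ for every continuous function $g(\theta)$. This does not require $\int f=1$.*

The central step converts the loss into the size of the top coefficient.

**Lemma A.8** (Top coefficient). *We have $u\in H^2$ and $|q_N|^2\sim tK_N/N$. For $N/2\le k\le N$ one can write $q_k=\sum_jq_k^{(j)}$, where*

$$q_k^{(j)}=O(N^{-a_j-1}),\qquad q^{(j)}_{k-1}-z_jq_k^{(j)}=O(N^{-a_j-2}).\tag{A.2}$$

That coefficient in turn determines the whole error.

**Lemma A.9** (Ringing). *Let $L=\lfloor N/\log\log N\rfloor$. Put $J_N=J$ if $t>2$, and $J_N=(b/\pi)\log N$ if $t=2$. Then*

$$\varepsilon^2\sim\sum_{N-L\le|k|\le N}|\hat p(k)|^2\sim2tb\kappa_tJ_NN^{-t-1}.$$

*Both $\sum_{|k|<N-L}|\hat e(k)|^2$ and $N^{1-2t}$ are $o(\varepsilon^2)$.*

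Finally, we need estimates for the metric.

**Lemma A.10** (Gaussian multipliers).

*(i) $0\le w_\sigma(k)\le C\min(1,v_N|k|/N)^2$. For almost every $v$, we have $v_N\to v_\infty$, and $w_\sigma(k)\to W_v(\xi)$ whenever $k/N\to\xi$.*

*(ii) Let $f$ be nonconstant, with either $\hat f(k)=O(|k|^{-t})$ and $t>5/2$, or $|\hat f(k)|\sim B|k|^{-t}$ and $t=5/2$. Then*

$$A_\sigma(f)\ge c\min(1,v_N/N)^2,\qquad A_\sigma(f)\ge cD_NN^{-2}\min(1,v_N)^2.\tag{A.3}$$

*For almost every $v$, also $A_\sigma(f)\sim\frac12D_NN^{-2}\,\mathbb EX_v^2$.*

### A.3 Proving Theorem 3.3 Using the Lemmata

*Proof of Claim 1.* For type (P), we have $\|f-f_N\|^2\sim2B^2N^{1-2t}/(2t-1)$. Lemma A.5 and Taylor's formula give $K_N\sim\frac12\int e^2/f\sim\frac12\int(f-f_N)^2/f$. For type (Z), take $g=1$ in Lemma A.7. ∎

*Proof of Claims 2 and 3.* For type (P) we have $\varepsilon\asymp N^{1/2-t}$. By Claim 1 and Lemmata A.4(iii) and A.9, both types satisfy

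$$N^{1/2-t}=O(\varepsilon),\qquad\max_{|k|\le N/2}|\hat e(k)|\le C\min(N\varepsilon^2,N^{-t}).\tag{A.4}$$

For type (P), the argument below uses only (A.4), the asymptotics of $|\hat f(k)|$, and $\|p-f_N\|=o(\varepsilon)$. It therefore also applies with $f_N$ in place of $p$, without positivity. There are two regimes.

**Regime 1: type (P) with $t<5/2$, or type (Z) with $t<3$.** Choose $1<\beta<\min(2,t-\frac12)$. By (A.4),

$$\sum_k|k/N|^{2\beta}|\hat e(k)|^2\le\varepsilon^2+CN^{1-2t}\le C\varepsilon^2.$$

Lemma A.10(i) now gives

$$v_N^{-2}|A_\sigma(p)-A_\sigma(f)|\le v_N^{-2}A_\sigma(e)\le C\varepsilon\min(v^{\beta-2},v^{-2}).$$

So dominated convergence applies to $\Sigma_N/\varepsilon$, and it suffices to find the limit for fixed $v$.

For type (P), $A_\sigma(p)=A_\sigma(f_N)+o(\varepsilon)$. Both $N^{2t-1}A_\sigma(f)^2$ and $N^{2t-1}A_\sigma(f_N)^2$ are asymptotic to Riemann sums of $2B^2W_v(\xi)^2\xi^{-2t}$. They converge to the corresponding integrals, since the summands are $O(\min(1,\xi)^4\xi^{-2t})$ and $t<5/2$. Hence

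$$N^{t-1/2}\Sigma_N\to-\sqrt2B\int_0^\infty\bigg[\Big(\int_0^\infty\frac{W_v(\xi)^2}{\xi^{2t}}d\xi\Big)^{1/2}-\Big(\int_0^1\frac{W_v(\xi)^2}{\xi^{2t}}d\xi\Big)^{1/2}\bigg]\frac{dv}{v_\infty^2}.\tag{A.5}$$

For type (Z) and fixed $v$, Lemmata A.6, A.9 and A.10(i) give

$$A_\sigma(f)=O\big(N^{1/2-t}+N^{-2}\sqrt{\log N}\big)=o(\varepsilon),\qquad A_\sigma(e)\sim W_v(1)\,\varepsilon.$$

Hence

$$\Sigma_N\sim\varepsilon\int_0^\infty W_v(1)\,v_\infty^{-2}\,dv.\tag{A.6}$$

**Regime 2: type (P) with $t\ge5/2$, or type (Z) with $t>3$.** Taking differences of squares,

$$\Sigma_N=\sum_{k\ne0}\Lambda(k)\big(|\hat p(k)|^2-|\hat f(k)|^2\big),\qquad\Lambda(k)=\int_0^\infty\frac{w_\sigma(k)^2}{A_\sigma(p)+A_\sigma(f)}\,\frac{dv}{v_N^2}.$$

For $x\ge1$, the function $v\mapsto v^{-2}\min(1,vx)^4\min(1,v)^{-2}$ is nonincreasing and has integral $O(x^3)$. The two bounds in (A.3) therefore give, respectively,

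$$\Lambda(k)\le C|k|^3/N\quad(k\ne0),\qquad\Lambda(k)\le CN^2D_N^{-1}|k/N|^3\quad(|k|\ge N/2).\tag{A.7}$$

In this regime $\varepsilon=o(D_NN^{-2})$, so $A_\sigma(p)\sim A_\sigma(f)$ for fixed $v$. By Lemma A.10 and dominated convergence, if $|k|/N\to\xi>1/2$ then

$$D_NN^{-2}\Lambda(k)\to\Theta(\xi):=\int_0^\infty\frac{W_v(\xi)^2}{v_\infty^2\,\mathbb EX_v^2}\,dv.$$

By (A.4) and (A.7), the frequencies $|k|\le N/2$ contribute to $\Sigma_N$ at most

$$C\varepsilon^2\sum_{k\le N}k^{3-t}=O(\varepsilon^2N^{3/2})=o(\varepsilon^2N^2/D_N)$$

in absolute value. The last step uses $D_N=O(\sqrt{\log N})$.

For type (P), the band $N/2<|k|\le N$ is equally negligible, by (A.7), Cauchy–Schwarz and $\|p-f_N\|=o(\varepsilon)$. On $|k|>N$ we have $\hat p(k)=0$. The remaining Riemann sum is dominated by $C\xi^{3-2t}$, so

$$\Sigma_N\sim-\frac{2B^2N^{3-2t}}{D_N}\int_1^\infty\Theta(\xi)\xi^{-2t}d\xi.\tag{A.8}$$

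For type (Z), $\sum_{|k|>N/2}|k/N|^3|\hat f(k)|^2=O(N^{1-2t})=o(\varepsilon^2)$. By Lemma A.9, the mass of $|\hat p|^2$ on $|k|>N/2$ is asymptotic to $\varepsilon^2$, and all but $o(\varepsilon^2)$ of it lies in $N-L\le|k|\le N$. Thus

$$\Sigma_N\sim\Theta(1)\,\varepsilon^2N^2/D_N.\tag{A.9}$$

**Constants.** The integrals in (A.5), (A.6), (A.8) and (A.9) are finite and positive. We have $D_N\to\|f''\|$ for $t>5/2$, and $D_N^2\sim2B^2\log N$ for type (P) with $t=5/2$. Substituting into (A.1), with $\varepsilon$ from Lemma A.9, gives the stated signs and rates.

If $\lambda=0$, then $W_v(\xi)=1-e^{-v^2\xi^2/2}$ and $\Theta(\xi)=\Theta(1)\xi^3$. Integration by parts gives

$$\int_0^\infty\frac{1-e^{-v^2/2}}{v^2}dv=\sqrt{\frac\pi2},\qquad\Theta(1)=\int_0^\infty\frac{(1-e^{-v^2/2})^2}{v^4}dv=\frac{(2-\sqrt2)\sqrt\pi}3=\frac{\pi c_*}{12}.$$

Together with the substitution $x=v\xi$ in (A.5), these values give Table 1. ∎

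### A.4 Proving the Lemmata

*Proof of Lemma A.4.* For $\eta>0$, comparing $p$ with $p+\eta q$ gives $\int f\eta^{-1}\log(1+\eta q/p)\le\int q$. Monotone convergence as $\eta\downarrow0$ proves (i).

For $q\in\mathcal P_N$ we have $2\sqrt{f\omega q}\le p\omega+fq/p$. So (2.1) and (i) give

$$\int\phi(f\omega,q)\ge\int\big(\sqrt{f\omega}-\sqrt q\big)^2\ge\int(f-p)\omega+\int\Big(q-\frac{fq}p\Big)\ge\int(f-p)\omega,$$

which is (ii).

For (iii), let $k\ne0$ and $\omega=1+\cos(k\theta+\alpha)$. Then $\omega p_{N-|k|}\in\mathcal P_N$, and homogeneity gives

$$K_N(f\omega)\le\int\omega\,\phi(f,p_{N-|k|})\le2K_{N-|k|}.$$

Apply (ii), use $\hat e(0)=0$, and maximize over $\alpha$. ∎

*Proof of Lemma A.5.* Put $\tau=f-f_N$. Since $f_N\to f>0$ uniformly, $f_N\in\mathcal P_N$ for large $N$. By (2.1), $K_N\le C\|\tau\|^2=O(N^{1-2t})$, so $\sum_nK_n<\infty$. Also $\int|e|\le2\sqrt{K_N}$, by (2.1) and Cauchy–Schwarz. Lemma A.4(iii) yields

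$$\sum_{|k|\le N}|\hat e(k)|\le4\sum_{n\ge0}\min\big(K_n,\sqrt{K_N}\big)\to0.$$

Thus $p\to f$ uniformly.

In particular $p$ is interior to $\mathcal P_N$, so $(f-p)/p$ is orthogonal to all trigonometric polynomials of degree at most $N$. Testing against $d=p-f_N$ gives $\int d^2/p=\int\tau d/p$. Hence $\|d\|\le C\|(\tau/p)_N\|$, where the subscript denotes truncation.

Given $\eta>0$, fix a trigonometric polynomial $T$ with $\|1/f-T\|_\infty<\eta$. The truncation $(\tau T)_N$ has at most $2\deg T$ nonzero coefficients, each $O(N^{-t})$. So $\|(\tau/p)_N\|\le(\eta+o(1))\|\tau\|$. Let $\eta\to0$. ∎

*Proof of Lemma A.6.* Say that $g$ has order $\alpha>0$ at $\theta_j$ if it is smooth elsewhere and $|g^{(n)}|\le C_nd_j^{\alpha-n}$ for all $n\ge0$. We claim that such a function satisfies

$$|g-S_Ng|\le CN^{-\alpha}(1+Nd_j)^{-3}.\tag{A.10}$$

If $Nd_j\le1$, both $g$ and $S_Ng$ are $O(N^{-\alpha})$. Otherwise fix an integer $R\ge\alpha+3$. For all real $y$,

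$$\Big|g(\theta+y)-\sum_{n<R}g^{(n)}(\theta)\frac{y^n}{n!}\Big|\le Cd_j(\theta)^{\alpha-R}|y|^R.$$

For $|y|\le d_j/2$ this is Taylor's theorem, and for $|y|>d_j/2$ each term obeys the bound separately. The kernel $\psi$ has integral $1$, and its moments of positive order vanish. This proves (A.10).

By Definition 3.2, $\chi_j\sqrt f$ has order $a_j$ and $\chi_jf$ has order $2a_j$. The latter gives $|\hat f(N)|\le\int|f-S_Nf|=O(N^{-t})$.

It remains to show that $\chi_jF$ has order $a_j$. For every $R$, integration by parts on the arcs gives

$$\hat\ell(k)=\sum_j\sum_{l=2}^{R+1}c_{j,l}\,\bar z_j^kk^{-l}+O(k^{-R-2}).$$

So the exponent in $F$ is a $C^R$ function plus a linear combination of the polylogarithms $\mathrm{Li}_l(\bar z_jz)$ with $l\ge2$. The $n$-th derivative of such a term is $i^n\mathrm{Li}_{l-n}(\bar z_jz)=O(d_j^{-n})$, including for $n=0$. The chain and product rules finish the proof. ∎

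*Proof of Lemma A.7.* Let $I(P)$ be the functional whose infimum is $\kappa_t$. Put $\tilde f_N(x)=N^{2a}f(x/N)/b$. Then $\tilde f_N\to|x|^{2a}$ pointwise, and $\tilde f_N\le C|x|^{2a}$ on all of $\mathbb R$.

**Step 1: a competitor of the right order.** Let $E=\sum_jN^{-2a_j}\Omega_j$ and $p^\circ=(S_N\sqrt f)^2+E\in\mathcal P_N$. Lemma A.6 gives $|S_N\sqrt f-\sqrt f|\le C\sqrt E$. Therefore $|\sqrt{p^\circ}-\sqrt f|\le C\sqrt E\le C\sqrt{p^\circ}$, and (2.1) gives

$$\phi(f,p^\circ)\le CE,\qquad K_N=O(N^{-t}).\tag{A.11}$$

**Step 2: lower bound near the zero.** Put $P_N(x)=N^{2a}p(x/N)/b$. Since $p\le2f+2\phi(f,p)$, (A.11) gives $\int_x^{x+1}P_N\le C(1+|x|)^{2a}$ for every real $x$.

The function $P_N$ has spectrum in $[-1,1]$, so it is reproduced by convolution with a fixed Schwartz function. It follows that $|P_N|+|P_N'|\le C(1+|x|)^{2a}$. By Arzelà–Ascoli, every subsequence has a further subsequence that converges to some $P\in\mathcal E$, locally uniformly and as tempered distributions. Along it, Fatou's lemma gives, for every $\eta\in(0,\pi)$,

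$$\liminf N^t\int_{|\theta|<\eta}\phi(f,p)\,\frac{d\theta}{2\pi}\ge bI(P)\ge b\kappa_t.\tag{A.12}$$

In particular $\kappa_t<\infty$.

**Step 3: upper bound.** Take any $P\in\mathcal E$ with $I(P)<\infty$. Fix a Schwartz function $Y_*$ with spectrum in $[-1,1]$ and $0\le Y_*\le Y_*(0)=1$. For $\eta\in(0,1)$ put

$$Y(x)=(1-\eta)Y_*(\eta x),\qquad x^{(n)}=N(\theta+2\pi n),\qquad Y_N(\theta)=\sum_{n\in\mathbb Z}Y(x^{(n)}).$$

On $[-\pi,\pi]$ we have $Y(N\theta)\le Y_N(\theta)\le1$ for large $N$. By Poisson summation,

$$q=bN^{-2a}\sum_nY(x^{(n)})P(x^{(n)})+(1-Y_N)\,p^\circ$$

is a nonnegative trigonometric polynomial of degree at most $(1+\eta)N$. At each point it is a convex combination of $p^\circ$ and the numbers $bN^{-2a}P(x^{(n)})$. Convexity of $\phi$, unfolding of the sum, and (A.11) give

$$N^t\int\phi(f,q)\le\frac b{2\pi}\int_{\mathbb R}Y\phi(\tilde f_N,P)\,dx+C\int_{\mathbb R}\frac{1-Y(x)}{(1+|x|)^2}dx+o(1).$$

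By convexity in the first argument,

$$\phi(\tilde f_N,P)\le P+\phi(C|x|^{2a},P)\le P+C'\phi(|x|^{2a},P)+C'|x|^{2a}.$$

So by dominated convergence, the first term above has a limit, which is at most $bI(P)$. The second term tends to $0$ as $\eta\to0$. Since $K_N$ is nonincreasing in $N$, we conclude that $\limsup N^tK_N\le b\kappa_t$.

Together with (A.12), this shows that the measures $N^t\phi(f,p)\,d\theta/2\pi$ converge weakly to a point mass $b\kappa_t$ at $0$. It also shows that the limit $P$ of Step 2 has $I(P)=\kappa_t$. That function is entire by the Paley–Wiener–Schwartz theorem. It differs from $|x|^{2a}$ because $a\notin\mathbb Z$, so $\kappa_t>0$. ∎

*Proof of Lemma A.8.* Lemma A.4(i) with $q=1$ gives $\int|u|^2=\int f/p\le1$. The polynomial $Q$ is outer. A quotient of a bounded analytic function by an outer function lies in $H^2$ if its boundary values lie in $L^2$ (Duren, 1970, Theorem 2.11). Hence $u\in H^2$. In particular $|u(0)|\le1$, so $q_0\ge F(0)>0$. Also $|q_n|\le\|Q\|=1$. On the circle, define

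$$\Phi=fQ/p=F\bar u\in L^2.$$

**Step 1: the high coefficients of $\Phi$.** For $k\in\mathbb Z$ set

$$q_k^{(j)}=\int\big(\chi_jF-S_N(\chi_jF)\big)\,\bar u\,\bar z^k.$$

The function $(S_NF)\bar u$ has only frequencies less than $N/2$. So $\hat\Phi(k)=\sum_jq_k^{(j)}$ for $k\ge N/2$.

Cauchy–Schwarz and Lemma A.4(i) give $\int|u|\Omega_j\le\int\Omega_j\le C/N$. With Lemma A.6, this proves the first bound in (A.2). For the second, the integrand gains a factor $z-z_j$, and $|z-z_j|(1+Nd_j)^{-3}\le C\Omega_j/N$. Since $z_0=1$ and $a_j>a$ for $j\neq0$, we obtain

$$\hat\Phi(N)=O(N^{-a-1}),\qquad\hat\Phi(N+n)=\hat\Phi(N)+o(N^{-a-1})\quad\text{for fixed }n\in\mathbb Z.\tag{A.13}$$

**Step 2: the optimality equations.** By Lemma A.4(i), the functional $T\mapsto\int(1-f/p)T$ is positive on real trigonometric polynomials of degree at most $N$. Its norm is therefore its value at $1$. By the Hahn–Banach and Riesz theorems, it is represented by a measure $\nu\ge0$. Since $\int p\,d\nu=\int(p-f)=0$, this measure is carried by the zeros of $Q$.

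The real measure $\mu=(f/p-1)\,d\theta/2\pi+\nu$ thus has $\hat\mu(k)=0$ for $|k|\le N$, and $Q\mu$ has density $\Phi-Q$. That is,

$$\hat\Phi(k)-\hat Q(k)=\sum_{n=0}^Nq_n\hat\mu(k-n).\tag{A.14}$$

For $0\le k\le N$ the right side vanishes, so $q_k=\hat\Phi(k)$. This proves the decomposition in the lemma.

For fixed $l\ge1$, (A.14) reads $\hat\Phi(N+l)=\sum_{n<l}q_n\hat\mu(N+l-n)$. By (A.13), $q_0\ge F(0)$ and induction on $l$, we get $\hat\mu(\pm(N+l))=O(N^{-a-1})$. At $k=-l$, only the terms $n>N-l$ of (A.14) survive. Hence

$$\hat\Phi(-l)=O(N^{-2a-2})=O(N^{-t-1}).\tag{A.15}$$

Since $f-p=(\Phi-Q)\bar Q$, we also have $|\hat e(\pm1)|=q_0|\hat\Phi(-1)|=O(N^{-t-1})$.

**Step 3: linear statistics.** Let $U(\theta)$ be real, continuous, and smooth on the closed arcs between zeros. We claim that

$$\int U(f-p)=o(N^{-t}).\tag{A.16}$$

Given $\eta>0$, choose $M$ so large that both functions

$$\omega=\pm(U-U(0))+\eta+M(1-\cos\theta)$$

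are positive. Apart from normalization, $f\omega$ is of type (Z), with $b\eta$ in place of $b$. Lemmata A.4(ii) and A.7 give

$$\pm\int U(f-p)+O(MN^{-t-1})=\int(f-p)\omega\le(b\eta\kappa_t+o(1))N^{-t}.$$

Letting $N\to\infty$ and then $\eta\to0$ proves (A.16).

**Step 4: testing against a vector field.** The real trigonometric polynomial

$$V=\sin\theta\prod_{j\ne0}\frac{1-\cos(\theta-\theta_j)}{1-\cos\theta_j}$$

vanishes at every zero of $f$, and $V'(0)=1$. We evaluate $\mathcal I=\int(f/p-1)Vp'$ in two ways.

First, $p'=2\,\mathrm{Re}(Q\overline{Q'})$ gives $\mathcal I=2\,\mathrm{Re}\int(\Phi-Q)\overline{VQ'}$. By Step 2, only the frequencies $-n$ and $N+n$ with $1\le n\le\deg V$ contribute. The former contribute $O(N^{-t-1})$, by (A.15) and $\widehat{VQ'}(-n)=O(1)$. For the latter, (A.13) gives

$$\hat\Phi(N+n)=q_N+o(N^{-a-1}),\qquad\widehat{VQ'}(N+n)=iNq_N\sum_{l\ge n}\hat V(l)+o(N^{-a}).$$

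Since $2\,\mathrm{Re}\sum_{l\ge1}il\hat V(l)=V'(0)=1$, summing over $n$ yields

$$\mathcal I=N|q_N|^2+o(N^{-t}).$$

Second, write $\phi=\phi(f,p)$. Because $f/p$ is integrable, $p$ can vanish only at zeros of $f$, and it does so to finite order. So $\phi$ is continuous on the circle, and smooth away from the zeros of $f$. There, with $U=Vf'/f$,

$$V\phi'=U(\phi+f-p)-(f/p-1)Vp'.$$

The function $U=V\big(h'/h+\sum_ja_j\cot\frac{\theta-\theta_j}2\big)$ satisfies the hypotheses of Step 3, and $U(0)=2a$. Every term in the last display is integrable, so we may integrate by parts. Lemma A.7 and (A.16) give

$$\mathcal I=\int(U+V')\phi+\int U(f-p)=(2a+1)K_N+o(N^{-t}).$$

Comparing the two evaluations gives $N|q_N|^2\sim tK_N$. ∎

*Proof of Lemma A.9.* Let $\Pi$ truncate a power series to the degrees $0,\dots,L$, and put $Q^*=\sum_n\bar q_{N-n}z^n$. Since $z^Np=Q^*Q$,

$$\sum_{N-L\le|k|\le N}|\hat p(k)|^2=2\|\Pi(Q^*Q)\|^2.$$

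By (A.2) and $1-\rho=1/N$,

$$Q^*\equiv\sum_j\frac{\overline{q_N^{(j)}}+E_j(z)}{1-\rho\bar z_jz}\pmod{z^{L+1}},$$

where $E_j$ is a polynomial with $L$ coefficients, each $O(N^{-a_j-2})$. Thus $\|E_j\|_\infty=o(N^{-a-1})$. With $G_j=Q/(1-\rho\bar z_jz)$, it follows that

$$\|\Pi(Q^*Q)\|=|q_N|\,\|\Pi G_0\|+o(N^{-a-1})\sum_j\|G_j\|.\tag{A.17}$$

By (2.1),

$$\|G_j\|=\big\|\sqrt f/(1-\rho\bar z_jz)\big\|+O\big(N\sqrt{K_N}\big),$$

and the error is $O(N^{1-t/2})$. Now $|1-\rho z|^2=N^{-2}+\rho|1-z|^2$. Direct integration gives $\|G_0\|^2\sim J_N$. It also gives $\|G_j\|=O(1)$ for $j\neq0$, since then $a_j>1/2$.

Next we show that $\|\Pi G_0\|^2\sim J_N$. For $|\zeta|<1$, let $k_\zeta=\sum_{n=0}^N\bar\zeta^nz^n$. Lemma A.4(i) gives $\|uk_\zeta\|\le\|k_\zeta\|$. The point evaluation bound in $H^2$ then gives $|u(\zeta)k_\zeta(\zeta)|^2\le\|k_\zeta\|^2/(1-|\zeta|^2)$. As $k_\zeta(\zeta)=\|k_\zeta\|^2$, this means

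$$|Q(\zeta)|^2\ge(1-|\zeta|^{2N+2})\,|F(\zeta)|^2.$$

Take $R=1-(\log N)/N$, so that $R^L\to0$. Then

$$\|\Pi G_0\|^2\ge\|G_0(Rz)\|^2-R^{2L}\|G_0\|^2\ge(1-o(1))\int\frac{|F(Rz)|^2}{|1-\rho Rz|^2}-o(J_N).$$

The last integral is at least $(1-o(1))J_N$. For $t>2$ this is Fatou's lemma. For $t=2$ we have $|F(\zeta)|^2\sim b|1-\zeta|$ as $\zeta\to1$. The integrand is then uniformly asymptotic to $b/|\theta|$ on the range $(\log N)^2/N\le|\theta|\le1/\log N$, which contributes $(1+o(1))(b/\pi)\log N$.

Now (A.17) and Lemmata A.7 and A.8 give

$$\sum_{N-L\le|k|\le N}|\hat p(k)|^2\sim2|q_N|^2J_N\sim2tb\kappa_tJ_NN^{-t-1}.$$

Finally, Lemmata A.4(iii), A.6 and A.7 give

$$\sum_{|k|<N-L}|\hat e(k)|^2+\sum_{|k|\ge N-L}|\hat f(k)|^2\le8\sum_{n>L}K_n^2+CN^{1-2t}=O(L^{1-2t}).$$

This is $o(J_NN^{-t-1})$, both for $t>2$ and for $t=2$. The remaining assertions follow from the triangle inequality. ∎

*Proof of Lemma A.10.* Let $X=\delta j$, where $j$ has law $g_\sigma$. Then $w_\sigma(k)=1-\mathbb E\cos(Xk/N)$. We have $\mathbb Ej^2\le C\sigma^2$. This follows by comparison with Gaussian integrals if $\sigma\le m$, and from $|j|<m$ otherwise. It proves the bound in (i).

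Fix $v$. If $\lambda=0$, then $\sigma\to\infty$ and $\sigma/m\to0$. If $\lambda>0$ and $v\notin2\pi\lambda\mathbb Z$, then $\sigma$ is eventually constant and $m\to\infty$. In both cases $v_N\to v_\infty$, and $X\to X_v$ in law with all moments. This completes (i).

For (ii), let $1\le k\le m/2$ and $n=\min(\sigma,\lfloor m/(2k)\rfloor)$. For $|j|\le n$ we have $g_\sigma(j)\ge c/\min(\sigma,m)$ and $1-\cos(2\pi jk/m)\ge8(jk/m)^2$. So

$$w_\sigma(k)\ge\frac{c\,n^3k^2}{m^2\min(\sigma,m)}.$$

Applying this to one fixed $k\geq1$ with $\hat f(k)\ne0$ gives the first bound in (A.3).

The first bound implies the second when $v_N>\sqrt N$. When $v_N\le\sqrt N$, we have $n=\sigma$ for all $k\le\sqrt N$. Then $A_\sigma(f)\ge c(v_N/N)^2D_{\lfloor\sqrt N\rfloor}$, and $D_{\lfloor\sqrt N\rfloor}\asymp D_N$. This proves the second bound.

For fixed $v$, Taylor's formula gives $w_\sigma(k)=\frac12(k/N)^2\,\mathbb EX^2+O(k^4/N^4)$. For each $\eta\in(0,1)$, the frequencies $|k|>\eta N$ contribute $O_\eta(N^{1-2t})=o(D_N^2N^{-4})$ to both $A_\sigma(f)^2$ and $D_N^2N^{-4}$. Letting $N\to\infty$ and then $\eta\to0$ proves the last assertion. ∎

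## B The Binned Objective

Cross-entropy against the discretized target equals, up to an increasing affine map,

$$\mathcal L_m(q)=-\frac1m\sum_jf(x_j)\log q(x_j).$$

**Corollary B.1.** *Let $f$ be of type (P) or (Z), and let $\tilde p$ minimize $\mathcal L_m$ over the densities in $\mathcal P_N$. There is an exponent $A=A(f)>1$ such that Claims 2 and 3 hold with $y[\tilde p]$ in place of $y^{(N)}$ whenever $m\ge N^A$.*

*Proof.* Put $\mathcal L(q)=-\int f\log q$, $\eta=m^{-1/4}$ and $q_\eta=(1-\eta)q+\eta$. Replacing $q$ by $q_\eta$ raises either objective by at most $C\eta$.

Densities in $\mathcal P_N$ satisfy $q\le CN$ and $|q'|\le CN^2$. Also $f$ is $\frac12$-Hölder, since $\sum|k|^{1/2}|\hat f(k)|<\infty$. Hence

$$|\mathcal L_m(q_\eta)-\mathcal L(q_\eta)|\le CN^2\eta^{-1}m^{-1/2}=CN^2\eta.$$

Since $\mathcal L_m(\tilde p)\le\mathcal L_m(p_\eta)$, it follows that $\mathcal L(\tilde p_\eta)\le\mathcal L(p)+CN^2\eta$.

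On $(0,CN]$ the second derivative of $-\log$ is at least $cN^{-2}$. Comparing the minimizer $p$ with the midpoint $(p+\tilde p_\eta)/2$ therefore gives $\int f(p-\tilde p_\eta)^2\le CN^4\eta$. We have $|p-\tilde p_\eta|\le CN$, and some negative power of $f$ is integrable. So Hölder's inequality gives $\|p-\tilde p\|\le CN^2m^{-c}$.

By the change of variables in (A.1) and Lemma A.10(i),

$$|s_m(p)-s_m(\tilde p)|\le CNm^{-3/2}\|p-\tilde p\|\le Cm^{-3/2}N^{3-cA}.$$

For large $A$ this is $o(m^{-3/2}r_N)$. ∎
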